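# Training over Slow Networks with $b$ Bits per Activation: Nearly Tight Epoch Bounds for Per-Example Encoders in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipeline-parallel training over a slow network depends on compressing activations. AQ-SGD (Wang et al., 2022) quantizes the change in each example's activation since its previous visit. Its guarantee degrades with the number $N$ of examples, and we ask how much of this loss a better compressor or optimizer could remove.

We consider smooth non-convex objectives, black-box access to the two stages, and sufficiently wide activations. On each visit, an example's encoder sends $b$ bits per coordinate, computed from that example and the receiver's history. Memory, the decoder, the optimizer and the backward channel are unrestricted.

If each epoch visits every example once, we prove that finding an $\epsilon$-stationary point takes $\Omega(2^{-b}\epsilon^{-2})-O(1)$ epochs. Under random reshuffling this is attained when $N\ge16^b$ and $2^b\le\epsilon^{-2}$. Under sampling with replacement, for fixed $b$, large $N$ and small enough $\epsilon$, the optimal number of steps is
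$$N\,2^{-\sqrt{2b\log_2N}}\,\epsilon^{-2}$$
up to factors polylogarithmic in $N$. In this regime, sampling with replacement beats every shuffling order, yet the dependence on $N$ remains $N^{1-o(1)}$.

## 1 Introduction

When a model is split between two machines, an activation vector crosses the link for every training example. Quantizing it biases the gradient, because the layers after the link are non-linear. Wang et al. [1] control this bias with AQ-SGD. Both machines cache the last reconstruction of each example's activation, and only the change is quantized. For a quantizer with relative error $c_Q$, they bound the mean squared gradient norm after $T$ steps by $O((1+c_QN)/\sqrt T)$.

However, this bound is uninformative until the number of epochs exceeds $c_Q^2N$, while the main experiments in [1] use ten epochs and up to $10^5$ examples. Many remedies are conceivable: better vector quantizers, extrapolation from several earlier epochs, other optimizers, or the shared cluster centers that [1] proposes for online learning.

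Later guarantees that are free of $N$ change the setting. Clapping [2] repeats an example in consecutive steps. TAH-Quant [3] assumes that the gradient bias is at most a fixed fraction of the true gradient. We know of no lower bound showing that such a change is needed. We therefore ask:

- **Q1.** *With $b$ bits per coordinate on each visit, how many epochs does the best method need?*
- **Q2.** *Can sampling with replacement, which sometimes revisits an example early, remove the dependence on $N$?*

We answer both questions for wide activations and the black-box methods with per-example encoders defined in Section 2.

**(Contribution 1)** Under random reshuffling, the optimal number of epochs is $\Theta(2^{-b}\epsilon^{-2})$ when $N\ge16^b$ and $2^b\le c\epsilon^{-2}$. The lower bound holds for every order within epochs, including adaptive orders. Up to a constant factor overall, each extra bit halves the number of epochs.

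**(Contribution 2)** Under independent sampling, for fixed $b$, large $N$ and small $\epsilon$, the optimal dependence on $N$ is $N2^{-\sqrt{2b\log_2N}}$ up to polylogarithmic factors. The method that attains it uses rare examples that are revisited after geometrically shrinking gaps. The lower bound shows that every method needs such examples.

**(Contribution 3)** For unbiased quantizers with relative root-mean-square error $c_Q\le1/2$, AQ-SGD itself converges at rate $O(1/\sqrt T+c_QN/T)$.

**Table 1:** Steps needed to reach gradient norm $\epsilon$. Section 3.2 gives the conditions.

| Method | Schedule | Steps |
|---|---|---|
| AQ-SGD, analysis of [1] | independent | $O((1+c_QN)^2\epsilon^{-4})$ |
| AQ-SGD, Theorem 3.3 | independent | $O(\epsilon^{-4}+c_QN\epsilon^{-2})$ |
| Best $b$-bit method, Theorem 3.1 | reshuffling | $\Theta(2^{-b}N\epsilon^{-2})$ |
| Best $b$-bit method, Theorem 3.2 | independent | $N2^{-\sqrt{2b\log_2N}}\epsilon^{-2}$, up to $2^{O(b)}\operatorname{polylog}N$ |

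## 2 Overview and Problem Formulation

**Problem Formulation.** The first stage has weights $x$ and produces the activation $a_i(x)\in\mathbb R^d$ on example $i$. The second stage has weights $y$ and, together with the loss, computes $h_i$. With $\theta=(x,y)$, the objective is
$$f(\theta)=\frac1N\sum_{i=1}^Nh_i(a_i(x),y).$$

**Methods with a Per-Example Bit Budget.** A *$b$-bit method* consists of one *encoder* per example and a *trainer*. The trainer combines the decoder, the backward pass and the optimizer. There are three types of call on example $i$:

- A *forward call* returns $a_i(x)$ and its Jacobian $Da_i(x)$. Only encoder $i$ can make it.
- A *loss call* returns $h_i(m,y)$ and $\nabla h_i(m,y)$ to the trainer.
- A *backward call* returns $Da_i(x)^\top u$ to the trainer.

The arguments are arbitrary and the answers are exact. Whatever the answers, the method makes at most $q$ calls of each type on each example.

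The trainer initially knows all $a_i(0)$. In step $t=1,\dots,T$, it first makes calls on any examples it likes. Then an example $i_t$ is *visited*: its encoder makes forward calls and sends the trainer $bd$ bits. After step $T$, the trainer may make further calls, and it outputs $\hat\theta$. Each encoder sees the trainer's entire history and remembers its own. All parties share randomness and have unlimited memory and computation.

This class allows direct quantization, delta quantization with caches initialized at $a_i(0)$, higher-order prediction, and codebooks learned from everything received so far. Its main restriction is that one example's visit cannot carry private information about another example.

**Schedules.** In an *epoch schedule*, each successive group of $N$ steps visits every example once. The order may be fixed, random, or chosen adaptively by the trainer. *Random reshuffling* uses a fresh uniform order in each epoch. Under *independent sampling*, which [1] analyzes, the $i_t$ are independent and uniform.

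**Difficulties in Proving a Lower Bound.** It is not enough to show that activations are hard to reconstruct. A method might find a descent direction from a coarse activation, denoise the activation with loss calls, or transmit it before it is needed. A hard instance has to prevent all three.

**Notation.**

- $N\ge2$ and $b\ge1$ are integers, and $\epsilon\in(0,1)$.
- $\log$ has base 2, and $\|\cdot\|$ is the Euclidean or operator norm.
- $\rho=2^b$, $\kappa=\sqrt{2\log N/b}$ and $\Lambda=\rho^\kappa=2^{\sqrt{2b\log N}}$.
- $c$ and $C$ denote positive absolute constants.

## 3 Optimal Rates: Algorithm and Theoretical Analysis

### 3.1 Nested Refinement Algorithm

Rogers [5] proved that, for $d\ge9$ and $R>1$, a ball of radius $R$ in $\mathbb R^d$ can be covered by at most $Cd^{5/2}R^d$ unit balls. Put $\nu=(Cd^{5/2})^{1/d}$, which tends to 1 as $d$ grows. Suppose both sides know that a cache $m_i$ is within distance $\delta$ of $a_i(x)$. One message then gives a new cache within distance $\nu\delta/\rho$. We call this *refining* the cache.

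Algorithm 1 keeps coarse caches for all examples and finer caches for nested subsets. Given a depth $k\ge1$, let
$$J=\rho^k,\qquad\eta=\frac\epsilon{800k},\qquad n_0=J^2,\qquad n_j=2\rho^{k-j+1}n_{j-1}\quad(1\le j\le k).$$
Write $B_i(u,u')=(Da_i(x)^\top u,u')$ for backpropagation at the current weights. The radii used for refining are given in Appendix B.

> **Algorithm 1: Nested refinement**
>
> Set $\theta=0$ and $\bar m_i=a_i(0)$. Run $\lceil16000k/(J\epsilon^2)\rceil$ phases of the following form.
>
> 1. For all $i$, set $m_i=\bar m_i$ and $\bar u_i=\nabla h_i(\bar m_i,y)$.
> 2. Run $\mathrm{Nest}(k,[N])$.
> 3. Wait for a visit to every example, refining each $\bar m_i$ once.
>
> Output a uniformly random one of the points at which an update was computed.
>
> $\mathrm{Nest}(j,S)$, for $j\ge1$, repeats the following $\rho$ times. Let $S'$ be the next $n_{j-1}$ distinct examples of $S$ to be visited, excluding those that this invocation has already selected. Refine their caches $m_i$ at these visits. Then run $\mathrm{Nest}(j-1,S')$.
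>
> $\mathrm{Nest}(0,S)$ performs the update $\theta\leftarrow\theta-\eta g/\|g\|$, with $0/0=0$ and
> $$g=\frac1N\sum_{i=1}^NB_i\bar u_i+\frac1{n_0}\sum_{i\in S}B_i\big(\nabla h_i(m_i,y)-\bar u_i\big).$$

Visits that the algorithm ignores still count toward $T$.

### 3.2 Theoretical Analysis

**Assumptions.**

- **(A1: Lipschitz assumptions)** Each $a_i$ is continuously differentiable and 1-Lipschitz. Each $\nabla h_i$ is 1-Lipschitz and has norm at most 1. The gradient $\nabla f$ is 1-Lipschitz, and $f(0)-\inf f\le1$.
- **(A2: Wide activations)** For a sufficiently large absolute constant $C_0$,
$$q\ge C_0\epsilon^{-2}\log N,\qquad d\ge C_0\,q\log^2(Nq).$$

A1 is the Lipschitz assumption of [1], with the constants and the initial gap normalized to one. It implies the bounded variance assumed there. A2 can be met with $d=\epsilon^{-2}\operatorname{polylog}(N/\epsilon)$. Some relation between $q$ and $d$ is needed, since $d$ backward calls reveal a full Jacobian.

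A method *succeeds* if $\|\nabla f(\hat\theta)\|\le\epsilon$ with probability at least $2/3$ on every instance satisfying A1, with any number of weights.

**Theorem 3.1 (Epoch schedules).** *Suppose that A2 holds.*

*(a) Under any epoch schedule, every successful $b$-bit method has*
$$T/N\ge c\,2^{-b}\epsilon^{-2}-2.$$

*(b) If $N\ge16^b$ and $2^b\le\epsilon^{-2}$, then some $b$-bit method succeeds under random reshuffling with $T/N\le C\,2^{-b}\epsilon^{-2}$.*

**Theorem 3.2 (Independent sampling).** *Suppose that A2 holds, $N\ge16^b$, and $\epsilon^{-2}\ge C\Lambda\log N$. Let $T^*$ be the least number of steps of a successful $b$-bit method under independent sampling. Then*
$$\frac c{\sqrt{\log N}}\cdot\frac N{\Lambda\epsilon^2}\ \le\ T^*\ \le\ C\,2^{5b}(\log N)^{3/2}\cdot\frac N{\Lambda\epsilon^2}.$$

**Theorem 3.3 (AQ-SGD).** *Suppose that A1 holds. Let $Q$ be unbiased, with $\mathbb E\|Q(u)-u\|^2\le c_Q^2\|u\|^2$ for all $u$ and $c_Q\le1/2$. Under independent sampling, AQ-SGD with learning rate $\gamma=\min\{T^{-1/2},(6c_QN)^{-1}\}$ satisfies*
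$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{11}{\sqrt T}+\frac{12c_QN}T.$$
*This holds with either uncompressed first visits or caches initialized at $a_i(0)$.*

The lower bounds are proved in Appendix A, the upper bounds in Appendix B, and Theorem 3.3 in Appendix C. We describe the lower bounds informally here.

The hard objective descends with slope of order $\epsilon$ along a sequence of hidden directions. Following a direction for distance $R\epsilon$ lowers the objective by about $R\epsilon^2$. It also moves every example's activation by about $R\epsilon$, in a random direction private to that example. The loss discloses the next direction only if some example's new activation is presented to accuracy about $\epsilon$. This requires about $d\log R$ bits on a single example, and they cannot be sent before the current direction has been found.

For $R=8\cdot2^b$, one visit is not enough. Some example must be visited twice, so an epoch boundary must pass. The initial gap allows $\Omega(2^{-b}\epsilon^{-2})$ such moves, which gives Theorem 3.1(a).

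For Theorem 3.2, every $\rho^j$-th move has length of order at least $\rho^j\epsilon$, for $j=1,\dots,k$. If a method averages $\bar\tau$ steps per move, it needs examples whose $j$-th previous visit was within $O(\rho^j\bar\tau)$ steps, for all $j$ at once. A visit has this property with probability at most $O(\bar\tau/N)^k\rho^{k(k+1)/2}$. It follows that $\bar\tau\gtrsim N^{1-1/(k+1)}\rho^{-k/2}$, and optimizing over $k$ produces $\Lambda$.

**Tightness.** The bounds of Theorem 3.1 match up to a constant when $N\ge16^b$ and $2^b\le c\epsilon^{-2}$. Those of Theorem 3.2 differ by a factor $O(2^{5b}\log^2N)$. For fixed $b$ and $C\Lambda\log N\le\epsilon^{-2}\le N$, the $O(N\epsilon^{-2})$ steps given by Theorem 3.3 are within a factor $N^{o(1)}$ of the lower bound.

### 3.3 Implications for System Design

The following consequences hold for $b$-bit methods under the hypotheses of the theorems.

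**Online learning.** By Theorem 3.1(a), succeeding in one epoch requires $b\ge2\log(1/\epsilon)-O(1)$, however many examples there are. Quantizing relative to cluster centers, as suggested in [1], cannot avoid this if the centers are computed from information the receiver has.

**Choice of schedule.** For fixed $b$, independent sampling beats every epoch schedule by a factor $\Omega(\Lambda/\log^{3/2}N)$, which outgrows every power of $\log N$. Neither schedule permits $O(N^{0.99}\epsilon^{-2})$ steps. Within our model, such a rate would require a different schedule, for example deliberate repetition as in [2].

## 4 Related Work

**Activation compression with guarantees.** The problem and the idea of per-example delta coding come from AQ-SGD [1]. Clapping [2] and TAH-Quant [3] prove upper bounds under the changes described in Section 1. EF-VFL [4] applies EF21 error feedback [6] to the full table of activations and converges in $O(\epsilon^{-2})$ full-batch iterations. Theorem 3.1(b) gains a factor $2^b$ over that epoch count. That compression or delay can enter through an additive $1/T$ term is known from [4, 7]. Theorem 3.3 obtains the coefficient $c_QN$ for AQ-SGD, using a staleness recursion of the kind used for non-convex SAGA [8].

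**Lower bounds.** Revealing hidden directions one at a time is the approach of Carmon et al. [9]. Bounds for quantized or compressed gradients appear in [10, 11]. There, information from different samples can be averaged. In our construction progress requires many bits about the same example, which is why the schedule matters. The count of repeated visits is a multi-scale version of the birthday bound for multi-collisions [12].

**Variance reduction.** Algorithm 1 uses the control variate of SVRG [13] and the descent inequality for normalized steps from [14]. Its loops resemble nested variance reduction [15], but here the nested sets serve to accumulate precision.

## 5 Conclusion

For wide activations and black-box methods with per-example encoders, we determined how the bit width trades against the number of passes over a large dataset. Under reshuffling, $\Theta(2^{-b}\epsilon^{-2})$ epochs are necessary and sufficient for small $\epsilon$. For fixed $b$, independent sampling saves a further factor $2^{\sqrt{2b\log N}}$ up to polylogarithms, and no more. The factor $N$ in the AQ-SGD guarantee can thus be moved into an additive term, but under these schedules no method in the class reduces it below $N^{1-o(1)}$.

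## Appendix A. Proof of the Lower Bounds

We construct a random instance and prove four auxiliary results about it. They yield a necessary condition on the schedule (Proposition A.5), from which both lower bounds follow.

### A.1 The Hard Instance

Fix $K\ge2$ and positive integers $k_1,\dots,k_K$ with
$$\sum_{s=1}^K\rho^{k_s-1}\le c_1\epsilon^{-2},\tag{A.1}$$
where $c_1\le1/8$ is an absolute constant chosen below. Set
$$R_s=8\rho^{k_s-1},\qquad M=100K(3Nq+1),\qquad\ell=\lceil64\ln M\rceil,\qquad n=d-K\ell.$$
Since $K,R_s\le q$, Assumption A2 gives
$$(K\ell+q)\log q\le d/10.\tag{A.2}$$

**Keys.** Fix a set $\mathcal V$ of $M$ unit vectors in $\mathbb R^\ell$ with pairwise inner products at most $1/4$. Such a set exists, because two random normalized sign vectors violate the condition with probability at most $e^{-\ell/32}\le M^{-2}$. For $u\in\mathbb R^\ell$ and $v\in\mathcal V$, let
$$r(u)=\sqrt{1+\|u\|^2},\qquad z_v(u)=5\langle v,u\rangle-4r(u).$$
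Then $1\le\|\nabla z_v\|\le9$ and $\|\nabla^2z_v\|\le4$. The closed sets $\{z_v\ge0\}$ are pairwise disjoint. Indeed, a common point for $v\ne v'$ would satisfy $\langle v+v',u\rangle>1.6\|u\|$, whereas $\|v+v'\|\le\sqrt{2.5}<1.6$.

The weights $x=(x_1,\dots,x_K)$ consist of $K$ *blocks* in $\mathbb R^\ell$, and there is no $y$. Draw independent uniform *keys* $v_1,\dots,v_K\in\mathcal V$. Write $z_s=z_{v_s}(x_s)$, and put $z_{K+1}=-1$.

**First stage.** Fix a smooth nondecreasing function $\psi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Draw independent vectors $\zeta_{i,s,v}\sim\mathcal N(0,I_n/n)$, and abbreviate $\zeta_{i,s}=\zeta_{i,s,v_s}$. Before rescaling, the activation of example $i$ is $(x,W_i(x))\in\mathbb R^d$, where
$$W_i(x)=\sum_{s=1}^K\sum_{v\in\mathcal V}R_s\,\psi\Big(\frac{z_v(x_s)-11}{R_s}\Big)\zeta_{i,s,v}.$$

**Second stage.** For $0\le s<K$, define
$$P_{i,s}=\sum_{s'=1}^sR_{s'}\zeta_{i,s'},\qquad\chi_s(w)=\sum_{P\in\{P_{1,s},\dots,P_{N,s}\}}\psi\big(2-2\|w-P\|^2\big).$$
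The last sum runs over a set, so $\chi_0$ is a single bump at the origin. Let
$$A(r)=\tfrac12\int_0^r\psi(u-10)\,du,\qquad U_s(z)=\int_0^z\psi(u)\psi(R_s+13-u)\,du,\qquad G(z)=2+\arctan z.$$
For a constant $\beta\in(0,1]$, all examples share the loss
$$H(x,w)=\sum_{s=1}^K\Big[A(r(x_s))-U_s(z_s)-\beta\big(\psi(z_{s+1}-1)+\chi_{s-1}(w)\big)G(z_s)\Big].$$
The unscaled objective is $F(x)=\frac1N\sum_iH(x,W_i(x))$.

We will twice use the following estimate. If $0.9n\le n'\le n$, then a $\mathcal N(0,I_{n'}/n)$ vector lies in any given ball of radius $\delta$ with probability at most
$$\Big(\frac n{2\pi}\Big)^{n'/2}\Big(\frac{2\pi e}{n'}\Big)^{n'/2}\delta^{n'}\le(2\delta)^{n'}.\tag{A.3}$$
The left side is the maximum density times an upper bound on the volume of the ball.

### A.2 Regularity and Stationary Points

Let $\mathcal G$ be the event that both of the following hold.

- For every $i$ and all $u_1,\dots,u_K\in\mathcal V$, the matrix with columns $\zeta_{i,s,u_s}$ has norm at most 2.
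- The points $0$ and $P_{i,s}$, for $i\in[N]$ and $1\le s<K$, are pairwise more than 2 apart.

**Lemma A.1.** *We have $\Pr(\mathcal G)\ge0.99$. There is an absolute constant $L\ge2$, independent of $\beta$, such that on $\mathcal G$ every map $x\mapsto(x,W_i(x))$ is $L$-Lipschitz and*
$$\|\nabla^2H\|,\ \|\nabla^2F\|\le L,\qquad\|\nabla H\|\le L\sqrt K,\qquad\|\nabla_wH\|\le L\beta,\qquad F(0)-\inf F\le4\sum_sR_s.$$

*Proof.* An $n\times K$ matrix with independent $\mathcal N(0,1/n)$ entries has norm above $1+\sqrt{K/n}+u$ with probability at most $e^{-nu^2/2}$ [16]. Since $K\le n/4$, the first condition fails with probability at most $NM^Ke^{-n/8}$. Each difference in the second condition is $\mathcal N(0,\sigma^2I_n/n)$ for some $\sigma\ge8$. By (A.3), that condition fails with probability at most $(NK)^22^{-n}$. By (A.2) and A2, the two bounds sum to less than $0.01$.

Near any $x$, at most one $v$ per block contributes to $W_i$. Its coefficient depends only on that block and has bounded first and second derivatives. On $\mathcal G$ we therefore have $\|DW_i\|\le C$ and
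$$\|D^2W_i[u,u]\|\le C\Big(\sum_s\|u_s\|^4\Big)^{1/2}\le C\|u\|^2.$$

Near any $w$, at most one bump among all the $\chi_s$ is nonzero. The part of $H$ that involves $w$ thus has first and second derivatives bounded by $C\beta$. The rest of $H$ has bounded gradient in each block and a block-tridiagonal Hessian with bounded blocks. This proves the bounds on $H$, and the chain rule gives the bound on $\nabla^2F$.

Finally, $F(0)\le0$ and $F\ge-\sum_s(R_s+13+8\beta)\ge-4\sum_sR_s$. ∎

From now on, fix $\beta=1/(10L^2)$ and $c_2=\beta/20000$.

**Lemma A.2.** *On $\mathcal G$, every $x$ with $z_K<0$ satisfies $\|\nabla F(x)\|\ge c_2$.*

*Proof.* Write $\nabla F=(g_1,\dots,g_K)+\xi$, where $\xi=\frac1N\sum_iDW_i^\top\nabla_wH(x,W_i(x))$. Then $\|\xi\|\le L^2\beta=1/10$. With $r_s=r(x_s)$,
$$g_s=\alpha_s\frac{x_s}{r_s}-\mu_s\nabla z_{v_s}(x_s)=(\alpha_s+4\mu_s)\frac{x_s}{r_s}-5\mu_sv_s.$$
Here $\alpha_s=A'(r_s)\in[0,\frac12]$, and
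$$\mu_s=U_s'(z_s)+\beta\Big(\psi(z_{s+1}-1)+\frac1N\sum_i\chi_{s-1}(W_i(x))\Big)G'(z_s)+\beta\psi'(z_s-1)G(z_{s-1}).$$
The last term is absent for $s=1$. All terms of $\mu_s$ are nonnegative.

We always have $\|g_s\|\ge\mu_s-\alpha_s$. We claim that also
$$\|g_s\|\ge\tfrac12(\alpha_s+\mu_s)\qquad\text{if }z_s\le1.\tag{A.4}$$
This is clear if $\alpha_s=0$. Otherwise $r_s>10$, so $\|x_s/r_s\|^2\ge0.99$ and $\langle v_s,x_s/r_s\rangle\le0.82$. The distance from $x_s/r_s$ to the ray $\mathbb R_+v_s$ is then at least $\sqrt{0.99-0.82^2}>\frac12$, which proves (A.4).

We may assume $\|\nabla F\|\le1/10$, so that $\|g_s\|\le1/5$ for every $s$. If $1\le z_s\le R_s+12$, then $\mu_s\ge1$ and $\|g_s\|\ge1/2$. If $z_s<1$ and $r_s\ge11$, then $\alpha_s=1/2$ and $\|g_s\|\ge1/4$. Both cases are excluded, so every block is one of two kinds:

- *empty*, meaning $z_s<1$ and $r_s<11$;
- *full*, meaning $z_s>R_s+12$.

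An empty block has $z_v(x_s)\le r_s<11$ for all $v$. A full block has $z_v(x_s)<0$ for all $v\ne v_s$. Thus $W_i=\sum_{s\text{ full}}R_s\zeta_{i,s}$ in a neighborhood of $x$, and $\xi=0$.

Block $K$ is empty. If the full blocks are exactly $1,\dots,s-1$ for some $s\le K$, then $W_i(x)=P_{i,s-1}$ and $\chi_{s-1}(W_i(x))=1$ for all $i$. Otherwise, some empty block $s$ is immediately followed by a full block, and $\psi(z_{s+1}-1)=1$. In both cases an empty block $s$ has $\mu_s\ge\beta G'(z_s)$. Since $|z_s|\le9r_s<99$, we get $\mu_s\ge10^{-4}\beta$, and (A.4) gives $\|\nabla F\|\ge\|g_s\|\ge c_2$. ∎

**Rescaling.** Put $\lambda=2L^3\epsilon/c_2$ and
$$a_i(x)=\frac\lambda L\big(x/\lambda,\,W_i(x/\lambda)\big),\qquad h_i(m)=\frac{\lambda^2}{L^3}H(Lm/\lambda).$$
Then $f(x)=\lambda^2L^{-3}F(x/\lambda)$. On $\mathcal G$, the maps $a_i$, $\nabla h_i$ and $\nabla f$ are 1-Lipschitz. Moreover,
$$\|\nabla h_i\|\le\lambda\sqrt K/L,\qquad f(0)-\inf f\le4\lambda^2L^{-3}\sum_sR_s.$$
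By (A.1), both are at most 1 when $c_1$ is small enough, so A1 holds. By Lemma A.2, $\|\nabla f(\lambda x)\|\ge2\epsilon$ whenever $z_K<0$. We use unscaled coordinates in the rest of this appendix.

### A.3 What a Method Can Learn

A call *touches* block $s$ if its argument $x$ has $z_s\ge0$. For a loss call, $x$ is the first component of the argument $(x,w)$. We count the output as a final call. For $1\le s<K$, a loss call *unlocks* $(i,s)$ if $\|w-P_{i,s}\|\le1$.

The next two lemmas are not conditioned on $\mathcal G$. The initial activations are all zero and carry no information.

**Lemma A.3.** *For $2\le s\le K$, let $\mathcal E_s$ be the event that some call touches block $s$ although no earlier call has touched block $s+1$ or unlocked any $(i,s-1)$. Then $\Pr(\mathcal E_s)\le(3Nq+1)/M$.*

*Proof.* We may generate the instance by drawing vectors $\zeta_{i,s}$ and $\tilde\zeta_{i,s,v}$ independently of the keys and of each other. We then set $\zeta_{i,s,v}=\zeta_{i,s}$ if $v=v_s$, and $\zeta_{i,s,v}=\tilde\zeta_{i,s,v}$ otherwise. In this representation the points $P_{i,s'}$ do not depend on the keys. Condition on all random choices except $v_s$, including the coins of the method and of the schedule.

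Form a surrogate instance as follows. In every $W_i$, use $\tilde\zeta_{i,s,v}$ for all $v$ in block $s$. From $H$, delete the three terms
$$U_s(z_s),\qquad\beta\psi(z_s-1)G(z_{s-1}),\qquad\beta\big(\psi(z_{s+1}-1)+\chi_{s-1}(w)\big)G(z_s).$$
The surrogate does not depend on $v_s$. It agrees with the true instance near any call that touches neither $s$ nor $s+1$ and unlocks no $(i,s-1)$.

On $\mathcal E_s$, the first call that touches block $s$ is therefore also made in the run on the surrogate. That run makes at most $3Nq+1$ calls, all independent of $v_s$. Each has $z_v(x_s)\ge0$ for at most one of the $M$ equally likely keys. ∎

**Lemma A.4.** *For $i\in[N]$ and $1\le s<K$, let $\mathcal F_{i,s}$ be the event that some call unlocks $(i,s')$, for some $s'\ge s$, when encoder $i$ has sent fewer than $k_s$ messages since block $s$ was first touched. The count is zero if block $s$ has not been touched. Then $\Pr(\mathcal F_{i,s})\le NqK2^{-d}$.*

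*Proof.* Condition on all random choices except $\zeta=\zeta_{i,s}$. For each string $\omega\in\{0,1\}^{(k_s-1)bd}$, simulate the method with two changes.

1. When block $s$ is first touched, halt encoder $i$ before that call is answered. Read its later messages from $\omega$. Stop the simulation if more than $k_s-1$ of them are needed.
2. Answer loss calls with the bumps centered at $P_{i,s'}$, for all $s'\ge s$, removed from $H$.

In this simulation, no answer to a forward or loss call involves $\zeta$. A backward call on example $i$ with vector $(u',u'')\in\mathbb R^{K\ell}\times\mathbb R^n$ involves $\zeta$ only through $\langle u'',\zeta\rangle$. Other backward calls do not involve it. The simulation is thus a function of at most $q$ adaptively chosen linear measurements of $\zeta$.

For each simulated loss call $(x,w)$ and each $s'$ with $s\le s'<K$, form the candidate
$$\hat\zeta=\frac{w-(P_{i,s'}-R_s\zeta)}{R_s}.$$
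The expression in parentheses is fixed by the conditioning. There are at most $NqK$ candidates, and all are functions of the measurements.

By orthogonalizing and padding, we may take the measurements to be along exactly $q$ adaptively chosen orthonormal directions. Given their results, the projection of $\zeta$ onto the orthogonal complement is $\mathcal N(0,I_{n'}/n)$, where $n'=n-q\ge0.9d$. This follows one measurement at a time from rotation invariance. By (A.3), some candidate lies within $1/R_s$ of $\zeta$ with probability at most $NqK(2/R_s)^{n'}$.

On $\mathcal F_{i,s}$, consider the first call that unlocks some $(i,s')$ with $s'\ge s$. Choose $\omega$ to extend the messages that encoder $i$ sent between the first touch of block $s$ and this call. The simulation for $\omega$ reproduces the true run up to this call, so one of its candidates lies within $1/R_s$ of $\zeta$.

There are $(R_s/8)^d$ strings $\omega$. A union bound and (A.2) give
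$$\Pr(\mathcal F_{i,s})\le NqK\,(R_s/8)^{d-n'}4^{-n'}\le NqK\,2^{d/10}\,2^{-1.8d}\le NqK2^{-d}.\qquad∎$$

**Proposition A.5.** *Assume A2 and (A.1), and run a successful method on the random instance. With probability at least $1/2$, there are integers $0\le\tau_1<\dots<\tau_K\le T$ and examples $\iota_1,\dots,\iota_{K-1}$ with the following property. For all $1\le s\le s'<K$, example $\iota_{s'}$ is visited at least $k_s$ times during the steps $(\tau_s,\tau_{s'+1}]$.*

*Proof.* By Lemmas A.1 and A.2, the output touches block $K$ with probability at least $0.99\cdot\frac23$. The events $\mathcal E_s$ have total probability at most $0.01$. The events $\mathcal F_{i,s}$ have total probability at most $N^2K^2q2^{-d}\le0.01$. So with probability at least $1/2$, block $K$ is touched and none of these events occurs. Consider such a run.

We show by downward induction that each block $s$ is touched, and that its first touch precedes any touch of block $s+1$. This holds for $s=K$. Suppose it holds for some $s\ge2$. Since $\mathcal E_s$ fails, a call before the first touch of block $s$ unlocks $(\iota_{s-1},s-1)$ for some example $\iota_{s-1}$. Since $\mathcal F_{\iota_{s-1},s-1}$ fails, block $s-1$ was touched earlier still, and at least one message was sent in between.

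Let $\tau_s$ be the number of messages sent before the first touch of block $s$. These numbers are strictly increasing. The pair $(\iota_{s'},s')$ is unlocked before block $s'+1$ is touched, so the failure of $\mathcal F_{\iota_{s'},s}$ gives the required visits. ∎

### A.4 Proofs of the Theorems

*Proof of Theorem 3.1(a).* Let $K=\lfloor c_1\rho^{-1}\epsilon^{-2}\rfloor$. With $c=c_1$, the claim is trivial if $K\le1$. Otherwise apply Proposition A.5 with every $k_s=2$. Each of the $K-1$ disjoint intervals $(\tau_s,\tau_{s+1}]$ contains two visits to one example, so it spans an epoch boundary. Hence $T/N\ge K-1\ge c_12^{-b}\epsilon^{-2}-2$. ∎

*Proof of the lower bound in Theorem 3.2.* Let $k=\lceil\kappa\rceil-1$. Since $N\ge16^b$, we have $1\le k<\kappa\le k+1\le2\sqrt{\log N}$. Put
$$K=\Big\lfloor\frac{c_1\epsilon^{-2}}{k+1}\Big\rfloor,\qquad k_s=1+\max\{0\le j\le k:\rho^j\text{ divides }s\}.$$
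Then $\sum_s\rho^{k_s-1}\le\sum_{j=0}^k\rho^j\lfloor K/\rho^j\rfloor\le(k+1)K$, so (A.1) holds. The hypothesis on $\epsilon$ gives $K\ge4\Lambda\ge4\rho^k$. Let $\bar\tau=T/K$, and suppose that the conclusion of Proposition A.5 holds.

Call $s\in[K-1]$ *slow* if $\tau_{s+1}-\tau_{s+1-l}>4\bar\tau l$ for some $1\le l\le s$. We count the slow indices by the covering argument behind the Hardy–Littlewood maximal inequality. Take the largest slow $s$ with a corresponding $l$, mark the indices $s-l+1,\dots,s$, and repeat among the indices at most $s-l$. This marks every slow index. The associated time intervals are disjoint, so at most $T/(4\bar\tau)=K/4$ indices are marked. Hence at least $K/2$ indices in $[\rho^k,K-1]$ are not slow.

Call a step $t$ *lucky* if, for every $1\le j\le k$, the $j$-th most recent earlier visit to $i_t$ exists and lies in $[t-4\bar\tau\rho^j,t)$.

Let $s\in[\rho^k,K-1]$ be an index that is not slow, and let $t$ be the last visit to $\iota_s$ in $(\tau_s,\tau_{s+1}]$. For $1\le j\le k$, put $s_j=\rho^j\lfloor s/\rho^j\rfloor$. Then $k_{s_j}\ge j+1$ and $s+1-s_j\le\rho^j$. The interval $(\tau_{s_j},\tau_{s+1}]$ thus has length at most $4\bar\tau\rho^j$, and it contains $t$ and at least $j$ earlier visits to $\iota_s$. So $t$ is lucky. Different indices $s$ give different steps $t$. Therefore, with probability at least $1/2$, there are at least $K/2$ lucky steps.

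Being lucky depends only on the sampled sequence. A union bound over the $k$ distinct earlier visit times gives
$$\Pr(t\text{ is lucky})\le\prod_{j=1}^k\frac{4\bar\tau\rho^j}N.$$
Comparing the two estimates for the expected number of lucky steps,
$$\frac K4\le K\bar\tau\Big(\frac{4\bar\tau}N\Big)^k\rho^{k(k+1)/2},\qquad\text{so}\qquad4\bar\tau\ge\frac N{N^{1/(k+1)}\rho^{k/2}}.$$
Both factors in the denominator are at most $\sqrt\Lambda$. Thus $T\ge KN/(4\Lambda)\ge cN/(\Lambda\epsilon^2\sqrt{\log N})$. ∎

## Appendix B. Proof of the Upper Bounds

Let $k\ge1$ satisfy $\rho^{k(k+7)/2}\le N$ and $J=\rho^k\le\epsilon^{-2}$. Then
$$n_k=2^k\rho^{k(k+1)/2+2k}\le N,\qquad J^4\le N.$$
Since $k\le\log N$, Assumption A2 gives $\nu^k\le3/2$.

**Lemma B.1.** *Suppose that the visits are sampled independently, or that each phase starts at the beginning of a freshly shuffled epoch and $k=1$. Then every update of Algorithm 1 satisfies $\mathbb E\|g-\nabla f(\theta)\|\le18k\eta$.*

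*Proof.* Define
$$\delta_k=3J\eta,\qquad\delta_{j-1}=\frac\nu\rho(\delta_j+\rho^j\eta).$$
We first check that each phase starts with $\|\bar m_i-a_i(x)\|\le\delta_k$ for all $i$. This holds initially. A phase makes $J$ updates, so step 3 refines with radius $4J\eta$. It restores the bound because $\nu/\rho\le3/4$.

Next, on entry to $\mathrm{Nest}(j,S)$, the cache of every $i\in S$ has error at most $\delta_j$. This holds for $j=k$. An invocation at level $j$ makes $\rho^j$ updates, so it refines selected caches with radius $\delta_j+\rho^j\eta$ and leaves error at most $\delta_{j-1}$. The weights do not move while $S'$ is being collected. Since $\delta_{j-1}/\rho^{j-1}=\nu(\delta_j/\rho^j+\eta)$,
$$\delta_0\le\nu^k(k+3)\eta\le6k\eta.$$

At an update with batch $S$, let $Y_i=B_i(\nabla h_i(a_i(x),y)-\bar u_i)$. By A1, $\|B_i\|\le1$ and $\|Y_i\|\le4J\eta$. Moreover,
$$\|g-\nabla f(\theta)\|\le\Big\|\frac1{n_0}\sum_{i\in S}Y_i-\frac1N\sum_{i=1}^NY_i\Big\|+\delta_0.$$

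Condition on the state at the start of the phase. Its $J$ batches are disjoint sets of size $n_0$, selected using only the visit sequence. Their joint distribution is invariant under relabeling the examples. So, given the earlier batches, $S$ is a uniform subset of size $n_0$ of the examples outside them.

The earlier batches also determine the current weights, and hence all $Y_i$. Indeed, a batch member's cache is refined exactly once per level, at the weights with which the corresponding enclosing invocation begins. Each update is therefore determined by its batch and the preceding iterates.

The earlier batches contain at most $J^3$ examples. Removing them shifts the mean of the $Y_i$ by at most $2(J^3/N)\cdot4J\eta\le8\eta$. Sampling without replacement has root-mean-square error at most $4J\eta/\sqrt{n_0}=4\eta$. The total is at most $(12+6k)\eta\le18k\eta$. ∎

*Proof of Theorem 3.1(b) and the upper bound in Theorem 3.2.* We have $\langle\nabla f,g/\|g\|\rangle\ge\|\nabla f\|-2\|g-\nabla f\|$. By smoothness, each update from $\theta$ to $\theta^+$ satisfies
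$$f(\theta^+)\le f(\theta)-\eta\|\nabla f(\theta)\|+2\eta\|g-\nabla f(\theta)\|+\eta^2/2.$$
Algorithm 1 makes $U\ge20/(\eta\epsilon)$ updates. Summing and applying Lemma B.1,
$$\mathbb E\|\nabla f(\hat\theta)\|\le\frac1{\eta U}+37k\eta\le\frac\epsilon{10}.$$
The output is thus $\epsilon$-stationary with probability at least $0.9$. There are $O(k/(J\epsilon^2))$ phases and $O(k\epsilon^{-2})$ calls per example, which A2 allows. It remains to count steps.

*Random reshuffling.* Take $k=1$, which is permitted because $\rho^4\le N$ and $\rho\le\epsilon^{-2}$. Step 2 uses the first $\rho^3$ visits of an epoch. Ignore the rest of that epoch and use the next one for step 3. Each phase takes two epochs, so $T/N=O(\rho^{-1}\epsilon^{-2})$.

*Independent sampling.* Take the largest $k$ with $k(k+7)\le\kappa^2$. Then $k\ge1$ and $k\le\kappa<k+4.5$, so $\rho^{-5}\Lambda\le J\le\Lambda\le\epsilon^{-2}$.

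Within $\mathrm{Nest}(j,S)$, at least $n_j-\rho n_{j-1}\ge n_j/2$ examples remain eligible. Selecting one of them takes at most $2N/n_j$ steps in expectation. A phase makes $\rho^{k-j+1}n_{j-1}=n_j/2$ selections at level $j$, so each level costs at most $N$ expected steps. Step 3 costs at most $N(1+\ln N)$ expected steps, by the coupon collector bound. The expected total is
$$O\Big(\frac{kN\log N}{J\epsilon^2}\Big)=O\Big(2^{5b}(\log N)^{3/2}\frac N{\Lambda\epsilon^2}\Big).$$
Stopping at ten times this bound adds at most $0.1$ to the failure probability. ∎

## Appendix C. Proof of Theorem 3.3

In step $t$, AQ-SGD samples $i$ and sets $m_i\leftarrow m_i+Q(a_i(x_t)-m_i)$. It computes $(u,u')=\nabla h_i(m_i,y_t)$ and updates
$$\theta_{t+1}=\theta_t-\gamma g_t,\qquad g_t=\big(Da_i(x_t)^\top Q(u),\,u'\big).$$
Each application of $Q$ uses fresh randomness.

Let $\phi_j$ be the iterate at the last visit to example $j$, and let $e_j$ be the cache error just after that visit. Before the first visit, set $\phi_j=\theta_0$ and $e_j=0$. At the start of step $t$, define
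$$D_t=\frac1N\sum_j\mathbb E\|\theta_t-\phi_j\|^2,\qquad V_t=\frac1N\sum_j\mathbb E\|e_j\|^2.$$
Let $M_t$ be the mean squared error of the activation used in step $t$. Let $\bar g_t$ be the expectation of $g_t$ given the past. By A1,
$$\mathbb E\|g_t\|^2\le2,\qquad\mathbb E\|\bar g_t-\nabla f(\theta_t)\|^2\le M_t.$$
Sums over $t$ below run from $0$ to $T-1$.

**Message error.** For either initialization,
$$M_t\le2c_Q^2(D_t+V_t),\qquad V_{t+1}=(1-1/N)V_t+M_t/N.$$
The second relation gives $\sum_tV_t\le\sum_tM_t$. Since $2c_Q^2\le1/2$, it follows that $\sum_tM_t\le4c_Q^2\sum_tD_t$.

**Staleness.** Put $p_j=\theta_t-\phi_j$ and $\bar p=\frac1N\sum_jp_j$. After a step that samples $i$, the average squared staleness is
$$\gamma^2\|g_t\|^2+\frac1N\sum_{j\ne i}\|p_j\|^2-2\gamma\langle\bar p,g_t\rangle+\frac{2\gamma}N\langle p_i,g_t\rangle.$$
In expectation, the third term is at most $D_t/(4N)+4N\gamma^2\mathbb E\|\bar g_t\|^2$. The fourth is at most $D_t/(4N)+8\gamma^2/N$. Hence
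$$D_{t+1}\le\Big(1-\frac1{2N}\Big)D_t+4N\gamma^2\mathbb E\|\bar g_t\|^2+10\gamma^2.$$
Summing, and using $D_0=0$ and $6c_QN\gamma\le1$,
$$\sum_tM_t\le32c_Q^2N^2\gamma^2\sum_t\mathbb E\|\bar g_t\|^2+80c_Q^2N\gamma^2T\le\sum_t\mathbb E\|\bar g_t\|^2+7\gamma T.$$

**Descent.** Smoothness gives
$$\mathbb Ef(\theta_{t+1})\le\mathbb Ef(\theta_t)-\frac\gamma2\Big(\mathbb E\|\nabla f(\theta_t)\|^2+\mathbb E\|\bar g_t\|^2-M_t\Big)+\gamma^2.$$
Summing and inserting the previous bound,
$$\frac1T\sum_t\mathbb E\|\nabla f(\theta_t)\|^2\le\frac2{\gamma T}+9\gamma\le\frac{11}{\sqrt T}+\frac{12c_QN}T.\qquad∎$$

## Appendix D. Limitations and Future Directions

**Scope of the lower bounds.** They concern worst-case non-convex instances, black-box access, wide activations, and a hard bit limit on every visit. They do not cover encoders that pool bits across examples, or budgets that hold only on average. The model supplies exact activations at the initial weights. AQ-SGD as stated in [1] instead sends one exact activation on each example's first visit, and our lower bounds are not stated for that variant.

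**Scope of the upper bounds.** Algorithm 1 uses covering codes with no efficiency guarantee, exact backward vectors, and a backward call on every example at each update. It establishes the step complexity and is not intended as a practical system. The advantage of independent sampling is asymptotic in $N$, and the gap of $O(2^{5b}\log^2N)$ in Theorem 3.2 remains open.
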